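# THE EXTENT OF SENSOR CLUSTERIZATION IN D-OPTIMAL DESIGN WITH STATIONARY PRIORS ON THE CIRCLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study D-optimal placement of $m$ point sensors for the inverse heat equation on the circle, with a nondegenerate stationary Gaussian prior and iid measurement noise. For $m\ge4$ we prove that an optimal design leaves some sensor alone at its site and puts at most half of the sensors at any one site. It therefore occupies at least three sites. For every odd $m\ge5$ this bound is attained: on an open set of priors the optimal design is unique up to symmetry and has multiplicities $(\frac{m-1}2,1,\frac{m-1}2)$. Given any function $\omega(m)\to\infty$, a Baire-generic prior uses at most $\omega(m)$ sites for infinitely many $m$, and uses $m$ sites for infinitely many $m$. We also show that, at any fixed noise level and for late observation times, a suitable small correlated model error creates clusterization where there was none.

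## 1. Introduction

A D-optimal design maximizes the expected information gain of an experiment [1]. In inverse problems such designs may place several sensors at the same location, a phenomenon known as sensor clusterization. Daon [4] observed it for the heat equation on an interval, and asked what can make a clustered design strictly better than the alternatives.

On an interval, some locations are more informative than others. We remove this feature by working on the circle with a rotation invariant prior. If sensors could be divided into fractions, the unique optimum would then be to spread them uniformly (Section 2.2). One might expect whole sensors to stay apart as well. We show that they need not, and for an odd number of sensors we find exactly how few sites they can occupy.

### 1.1. Related Work.

The closest work is [4], which replaces point sensors by arbitrary unit vectors in a Hilbert space. In that model repeated measurements can be optimal, and all $m$ measurements may coincide when one eigenvalue dominates. The same paper argues, from a small-noise limit, that correlated model error removes clusterization. Correlated errors are also among the remedies discussed in [11].

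For finitely many parameters, some optimal design *measure* has finite support (see, e.g., [8]), and rounding it produces repeated sensors. That explanation is unavailable here, since our optimal measure has no atoms. Binois et al. [2] give a condition for replication under a sequential prediction criterion, and remark that with constant noise it occurs most often at the edges of the domain.

Our construction passes through a problem about pair potentials. There, clustering at high density is associated with a Fourier transform that takes negative values [7]. Sütő proved that a strictly positive transform forces asymptotic uniformity [9]. He also gave one-dimensional ground states with superimposed particles [10]; for the positive definite overlap potential discussed there, the ground states on a ring are degenerate. Cohn and Kumar [3] construct potentials with a prescribed ground state of distinct points, without requiring positive definiteness. We need a positive definite potential whose unique ground state has heavily occupied sites. We know of no earlier example of this kind, and of no earlier form of our lower bound.

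### 1.2. Contribution.

All results concern point sensors on the circle, nondegenerate stationary priors and an arbitrary fixed noise level $\sigma>0$. The first three assume no model error.

1. **A lower bound** (Theorem 4.1). For $m\ge4$, every optimal design has a site of multiplicity one and no site of multiplicity above $m/2$. The total collapse allowed by the model of [4] is therefore impossible here.
2. **Matching examples** (Theorem 4.3). Every palindromic list of multiplicities that contains a $1$ and has all entries below $m/2$ is realized by the unique optimal design, on an open set of priors. For odd $m\ge5$ this characterizes the palindromes that occur, and shows that the least possible number of sites is three.
3. **Generic priors** (Theorem 4.5). For a fixed prior the number of sites tends to infinity with $m$, but there is no universal rate. Any proposed rate fails infinitely often for a Baire-generic prior.
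4. **Model error as a cause of clusterization** (Theorem 5.1). Take the prior covariance $(I-\Delta)^{-1}$, an odd $m\ge5$ and a late observation time. A suitable small stationary model error changes the optimal design from $m$ sites to three. So the small-noise argument of [4] cannot be improved to a guarantee for all correlated errors at a fixed noise level.

### 1.3. An Example of Clusterization.

Here is the idea, which Section 3 makes rigorous. Let $m=2a+1$ and let $\xi/\pi$ be irrational. Put $a$ sensors at each of $\pm\xi$ and one at $0$. The Fourier coefficients of this design are $\ell(k\xi)$, where
$$\ell(\theta)=1+2a\cos\theta .$$
When the constant mode dominates the prior, the design criterion penalizes a weighted sum of the squared Fourier coefficients of the design. The prior lets us choose the weights, and we make them approximately $\ell(k\xi)^{-2}$.

A competing design on multiples of $\xi$ has coefficients $P(k\xi)$, where $P$ is a trigonometric polynomial with nonnegative *integer* coefficients. Its penalty is approximately the mean of $|P/\ell|^2$. This mean is finite only if $\ell$ divides $P$. By Gauss's lemma the quotient then has integer coefficients, so its mean square is at least $2$ unless it is a monomial. Monomials correspond to rotations of our design. The clustered design thus wins because sensors cannot be divided.

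### 1.4. Remarks to the Reader.

The lower bound in Section 4.1 can be read directly after Section 2. Proofs of the lemmas are in the appendices. The construction uses compactness, so it gives neither explicit priors nor an estimate of the margin by which the clustered design wins.

## 2. Preliminaries and Notation

### 2.1. The Inverse Problem.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Lebesgue measure on $\mathbb T^d$ is normalized to have mass one. Fix $T,\sigma>0$, and let $u_t=\Delta u$ on $\mathbb T$. The initial condition has a centered Gaussian prior with covariance function $\sum_kp_ke^{ikx}$, where $p$ belongs to
$$\mathcal P=\Big\{(p_k)_{k\in\mathbb Z}:\ p_k=p_{-k}>0,\ \sum_kp_k<\infty\Big\}.$$
We give $\mathcal P$ the $\ell^1$ metric, which is the trace norm distance between covariance operators. Its closure $\overline{\mathcal P}$ allows $p_k=0$. The *standard prior* $p_k=(1+k^2)^{-1}$ has covariance operator $(I-\Delta)^{-1}$.

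A *kernel* is a smooth even real function on $\mathbb T$ with nonnegative Fourier coefficients. A *polynomial kernel* is one that is a trigonometric polynomial. The covariance of $u(\cdot,T)$ is the kernel
$$K(x)=\sum_k\lambda_ke^{ikx},\qquad \lambda_k=p_ke^{-2Tk^2}.$$
The map $p\mapsto K$ is continuous from $\overline{\mathcal P}$ to $C^2(\mathbb T)$, and its range contains every polynomial kernel.

A *design* is a point $Y=(y_1,\dots,y_m)\in\mathbb T^m$. We write
$$K[Y]=\big(K(y_j-y_l)\big)_{j,l},\qquad \widehat Y(k)=\sum_{j}e^{iky_j}.$$
The data are $u(y_j,T)+\varepsilon'(y_j)+\varepsilon_j$. The $\varepsilon_j$ are iid $N(0,\sigma^2)$, the model error $\varepsilon'$ is a centered stationary Gaussian field with kernel $R$, and the three terms are independent.

### 2.2. The Design Criterion.

The expected information gain is [1, 4]
$$\Psi_{K,R}(Y)=\tfrac12\log\det\big(\sigma^2I+R[Y]+K[Y]\big)-\tfrac12\log\det\big(\sigma^2I+R[Y]\big).\tag{2.1}$$
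Its maximizers are the D-optimal designs. As an element of $C^2(\mathbb T^m)$, it depends continuously on $K,R\in C^2(\mathbb T)$. We write $\Psi_K$ when $R=0$.

Let $\varphi(x)=\sigma^{-1}(\sqrt{\lambda_k}e^{ikx})_k$, a smooth curve in $\ell^2(\mathbb Z)$. Then
$$2\Psi_K(Y)=\log\det A,\qquad A=I+\sum_j\varphi(y_j)\varphi(y_j)^*.\tag{2.2}$$
Put $\alpha_k=\lambda_k/(\sigma^2+m\lambda_k)$. Factoring out the diagonal of $A$ gives
$$2\Psi_K(Y)=\sum_k\log\Big(1+\frac{m\lambda_k}{\sigma^2}\Big)+\log\det(I+H(Y)),\tag{2.3}$$
where $H_{kk}=0$ and $H_{kl}=\sqrt{\alpha_k\alpha_l}\,\widehat Y(k-l)$ for $k\ne l$. The operator $H$ is self-adjoint and trace class, with trace zero. Since $\log(1+x)\le x$, the last term of (2.3) is at most zero, with equality only if $H=0$.

Formula (2.3) makes sense for any positive measure of mass $m$ in place of $\sum_j\delta_{y_j}$. For $p\in\mathcal P$, it shows that the uniform measure is the unique optimum among such measures.

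### 2.3. Patterns and Stable Minimizers.

The *sites* of a design are its distinct points. Its *pattern* is the list of their multiplicities in cyclic order. A sensor is *solitary* if its site has multiplicity one. Designs are *congruent* if they differ by a relabeling and an isometry of $\mathbb T$. A design is *$q$-periodic* if rotation by $2\pi/q$ only relabels it.

Let $\mathcal M$ be a flat torus or a closed Euclidean ball, and let a finite group $\mathcal G$ act on it by isometries. An interior point $X$ is a *stable minimizer* of an invariant $C^2$ function if the minimizers are exactly the points of the orbit $\mathcal GX$, and the Hessian at $X$ is positive definite.

**Lemma 2.1** (Proved in Appendix A). *Let all functions below be invariant and $C^2$.*

*(a) Let $X$ be a stable minimizer of $f$. Every function close enough to $f$ in $C^2$ has a stable minimizer that lies in a prescribed neighborhood of $X$ and has the same stabilizer as $X$.*

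*(b) If $X$ is a stable minimizer of $f$, and $g\ge f$ with $g(X)=f(X)$, then $X$ is a stable minimizer of $g$.*

*(c) Let $f\ge0$, and let $X$ be an interior point with $f(X)=0$ and $\nabla g(X)=0$. Suppose that the minimizers of $g$ on $\{f=0\}$ are exactly $\mathcal GX$, and that $\nabla^2g(X)$ is positive definite on $\ker\nabla^2f(X)$. Then $X$ is a stable minimizer of $g+Cf$ for all large $C$.*

For functions of designs we take $\mathcal M=\{Y\in\mathbb T^m:\sum_jy_j=0\}$, which contains a rotation of every design. The group is generated by relabelings, $Y\mapsto-Y$ and rotation by $2\pi/m$. Its orbits are the congruence classes. In this setting (a) preserves both the pattern and $q$-periodicity, because the stabilizer records coincidences between sensors and rotational symmetries.

A *stable optimum* is a stable minimizer of $-\Psi_{K,R}$. In particular, it is the unique D-optimal design up to congruence.

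## 3. The Pair Energy Problem

For a kernel $V(x)=\sum_kc_ke^{ikx}$, define
$$E_V(Y)=\sum_{j,l}V(y_j-y_l)=\sum_kc_k|\widehat Y(k)|^2.$$
Call a list $w$ of positive integers with sum $m$ *admissible* if it is a palindrome, some entry equals $1$, and every entry is less than $m/2$.

**Proposition 3.1.** *For every admissible $w$ there is a polynomial kernel $V$ such that $E_V$ has a stable minimizer with pattern $w$.*

The rest of this section proves the proposition.

### 3.1. The Candidate Design.

Write $w=(a_d,\dots,a_1,c,a_1,\dots,a_d)$, where $c=0$ means that the middle entry is absent. Then $d\ge1$ and $0\le c<2\sum_ra_r$. Let $n_1,\dots,n_m\in\mathbb Z^d$ list $0$ exactly $c$ times, and each signed unit vector $\pm e_r$ exactly $a_r$ times. Let $\mathcal N$ be the set of these vectors, and $w_n$ the multiplicity of $n\in\mathcal N$. Define
$$\ell(\theta)=\sum_{j=1}^me^{in_j\cdot\theta}=c+2\sum_{r=1}^da_r\cos\theta_r,\qquad Z=\{\theta\in\mathbb T^d:\ell(\theta)=0,\ \sin\theta_1\ne0\}.$$
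Note that $\partial\ell/\partial\theta_1\neq0$ on $Z$.

**Lemma 3.2** (Division; proved in Appendix B).

*(a) A trigonometric polynomial $P$ that vanishes on $Z$ equals $\ell Q$ for a trigonometric polynomial $Q$. If $P$ has integer Fourier coefficients, so does $Q$.*

*(b) The sum $\sum_{n\in\mathcal N}s_ne^{in\cdot\theta}$ vanishes on $Z$ if and only if $(s_n)$ is a multiple of $(w_n)$. Equivalently, the vectors $(e^{in\cdot\theta})_{n\in\mathcal N}$, $\theta\in Z$, span $\{g\in\mathbb C^{\mathcal N}:\sum_nw_ng_n=0\}$.*

Choose $0<\xi_1<\dots<\xi_d<\pi$ with $\xi_1,\dots,\xi_d,\pi$ linearly independent over $\mathbb Q$. The design $X=(n_j\cdot\xi)_j$ has pattern $w$, and its coordinates sum to zero. We perturb it by vectors in the ball
$$\mathcal B=\Big\{h\in\mathbb R^m:\sum_jh_j=0,\ |h|\le1\Big\}.$$

### 3.2. Excluding Distant Competitors.

For a continuous function $F$ on $\mathbb T^d$ and an integer $L\ge1$, put
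$$E_{F,L}(Y)=\frac1{2L+1}\sum_{|k|\le L}F(k\xi)\,|\widehat Y(k)|^2 .$$
If $F\ge0$, this is $E_V$ for the polynomial kernel $V(x)=(2L+1)^{-1}\sum_{|k|\le L}F(k\xi)\cos kx$. For $\eta>0$, let $F_\eta=1/(\ell^2+\eta)$.

**Lemma 3.3** (Rigidity; proved in Appendix B). *There are $\eta>0$ and $L_0$ such that, for $L\ge L_0$, every $Y\in\mathbb T^m$ with $E_{F_\eta,L}(Y)\le3/2$ is congruent to $X+h/L$ for some $h\in\mathcal B$.*

We fix this $\eta$.

### 3.3. Keeping the Clusters Together.

It remains to prevent the clusters from splitting at scale $1/L$. For a finite positive measure $\mu$ on $\mathbb T^d$, define
$$P_h(\theta,t)=\sum_je^{i(n_j\cdot\theta+th_j)},\qquad \mathcal E_\mu(h)=\frac12\int_{-1}^1\!\int|P_h(\theta,t)|^2\,d\mu(\theta)\,dt .$$
We write $\mathcal E_F$ when $d\mu=F\,d\theta$. These functions are invariant under the group $\mathcal G_0$ of permutations that preserve the list $(n_j)$.

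**Lemma 3.4** (Proved in Appendix B). *There is a continuous $F\ge F_\eta$ with $\mathcal E_F(0)<3/2$ such that $\mathcal E_F$ has a stable minimizer on $(\mathcal B,\mathcal G_0)$ that is fixed by $\mathcal G_0$.*

*Proof of Proposition 3.1.* For every continuous $\Phi$ on $\mathbb T^d\times[-1,1]$,
$$\frac1{2L+1}\sum_{|k|\le L}\Phi(k\xi,k/L)\longrightarrow\frac12\int_{-1}^1\!\int\Phi\,d\theta\,dt .$$
This is Weyl equidistribution. It follows by summing a geometric series when $\Phi=e^{i(n\cdot\theta+st)}$, and then by density. The convergence is uniform over compact families of functions $\Phi$.

Take $F$ from Lemma 3.4, and apply this to $F|P_h|^2$ and its first two derivatives in $h$. We obtain
$$E_{F,L}(X+h/L)\longrightarrow\mathcal E_F(h)\quad\text{in }C^2(\mathcal B).$$
Let $L$ be large. By Lemma 2.1(a), the left side has a unique minimizer $h_L$ in $\mathcal B$. This point is interior, has positive definite Hessian, and is fixed by $\mathcal G_0$. Hence $X+h_L/L$ has pattern $w$.

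Also $E_{F,L}(X)<3/2$. Since $F\ge F_\eta$, Lemma 3.3 shows that every global minimizer of $E_{F,L}$ is congruent to some $X+h/L$ with $h\in\mathcal B$. Necessarily $h=h_L$. ∎

## 4. Analysis of Optimal Designs — No Model Error

Throughout this section $R=0$.

### 4.1. The Lower Bound.

**Theorem 4.1.** *Let $p\in\mathcal P$ and $m\ge4$. In every D-optimal design,*

*(i) some sensor is solitary, and*

*(ii) no site holds more than $m/2$ sensors.*

*In particular, the design has at least three sites.*

*Proof.* (i) Let $Y$ be optimal, take $A$ from (2.2), and put $v(x)=\langle A^{-1}\varphi(x),\varphi(x)\rangle$. Along the path $Y+th$, at $t=0$,
$$\frac{d^2}{dt^2}\log\det A=\sum_jh_j^2\,v''(y_j)-\big\|A^{-1/2}\dot AA^{-1/2}\big\|_{HS}^2 .\tag{4.1}$$

First take $h=(1,\dots,1)$. The left side vanishes by rotation invariance. The entries of $\dot A$ are $i(k-l)\sigma^{-2}\sqrt{\lambda_k\lambda_l}\,\widehat Y(k-l)$. They do not all vanish, since $\sum_j\delta_{y_j}$ is not uniform. Hence $\sum_jv''(y_j)>0$.

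Next suppose that $y_j=y_l$ with $j\ne l$, and take $h=e_j-e_l$. Then $\dot A=0$, so optimality and (4.1) give $v''(y_j)\le0$. Therefore some sensor is solitary.

(ii) Suppose that a site $x$ holds $a+1$ sensors, and that the other sites hold $r\le a$ sensors in total. By (i), $r\ge1$. We show that moving one sensor from $x$ to another site improves the design. This is an exchange step in the sense of Fedorov [5].

Write $\varphi=\varphi(x)$, and put
$$S=\frac1r\sum_{y_j\ne x}\varphi(y_j)\varphi(y_j)^*,\qquad B=I+rS,\qquad \tilde A=B+a\varphi\varphi^* .$$
By stationarity, $\kappa:=\|\varphi\|^2=\operatorname{tr}S$. The operator $\tilde A$ describes the design with one sensor removed from $x$. Placing that sensor at $y$ multiplies $\det\tilde A$ by $1+\langle\tilde A^{-1}\varphi(y),\varphi(y)\rangle$. Averaging over the $y_j\ne x$, optimality gives
$$D:=\operatorname{tr}(\tilde A^{-1}S)-\langle\tilde A^{-1}\varphi,\varphi\rangle\le0 .$$

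Take an orthonormal eigenbasis of $S$, with eigenvalues $s_j$, and put $b_j=1+rs_j$. Let $\kappa\rho_j$ be the squared modulus of the $j$th coordinate of $\varphi$. Then $\sum_j\rho_j=1$ and $\sum_ls_l=\kappa$. With $\beta=\langle B^{-1}\varphi,\varphi\rangle=\kappa\sum_j\rho_j/b_j$, the Sherman–Morrison formula gives
$$
\begin{aligned}
(1+a\beta)D&=(1+a\beta)\operatorname{tr}(B^{-1}S)-\beta-a\langle B^{-1}SB^{-1}\varphi,\varphi\rangle\\
&=\sum_{j,l}\frac{\rho_js_l\,(a\kappa+b_j-b_l)}{b_jb_l}-a\kappa\sum_j\frac{\rho_js_j}{b_j^2}\\
&=\sum_{j\ne l}\frac{\rho_js_l\,(a\kappa+rs_j-rs_l)}{b_jb_l}.
\end{aligned}
$$
Every term of the last sum is nonnegative, because $rs_l\le a\kappa$. We reach a contradiction by finding a positive term.

If $S$ has rank at least two, then $s_l<\kappa$ for all $l$. Choose $j$ with $\rho_j>0$, and then $l\ne j$ with $s_l>0$. This term is positive.

Suppose that $S$ has rank one. The coordinates $k=0,1$ show that $\varphi(y)$ and $\varphi(y')$ are parallel only if $y=y'$. So there is only one other site, and (i) gives $r=1$ and $a=m-2>r$. Let $l$ be the index with $s_l=\kappa$. Since $\varphi$ is not parallel to that eigenvector, some $j\ne l$ has $\rho_j>0$. This term is positive.

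Finally, by (i) and (ii), a design with at most two sites would have at most $1+m/2<m$ sensors. ∎

### 4.2. Attaining the Bound.

The next lemma converts pair energies into design problems. The case $q=1$ suffices for this subsection, and the other case is used in Section 4.3.

**Lemma 4.2** (Transfer; proved in Appendix B). *Let $K_0$ be a kernel whose Fourier coefficients are positive for $|k|\le n$ and zero otherwise. Let $q=2n+2$, or let $n=0$ and $q=1$. Suppose that $V$ is a polynomial kernel and that $E_V$, on $m$ sensors, has a stable minimizer with pattern $w$. Then there is a polynomial kernel $W$ such that, for all small $\epsilon>0$, the criterion $\Psi_{K_0+\epsilon W}$ on $qm$ sensors has a stable optimum. This optimum is $q$-periodic, and its pattern is $w$ repeated $q$ times.*

**Theorem 4.3.** *Let $T,\sigma>0$, and let $w$ be admissible with sum $m$. There is a nonempty open set of priors in $\mathcal P$ for which the D-optimal design with $m$ sensors is unique up to congruence and has pattern $w$. This set contains priors that agree with the standard prior in all but finitely many eigenvalues.*

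*Proof.* Apply Proposition 3.1, and then Lemma 4.2 with $K_0=1$ and $q=1$. We obtain a point of $\overline{\mathcal P}$ that has a stable optimum with pattern $w$. By Lemma 2.1(a), the points with this property form an open set. The elements of $\mathcal P$ that equal $(1+k^2)^{-1}$ for all but finitely many $k$ are dense in $\overline{\mathcal P}$. ∎

**Corollary 4.4.** *Let $m\ge5$ be odd. A palindrome with sum $m$ is the pattern of a D-optimal design for some $p\in\mathcal P$ if and only if it is admissible. The least number of sites in a D-optimal design, over all $p\in\mathcal P$, is three. For even $m\ge4$, this least number is three or four.*

*Proof.* Combine Theorems 4.1 and 4.3, using the patterns $(a,1,a)$ and $(a,1,1,a)$. ∎

### 4.3. Generic Priors.

We now fix the prior and let $m$ grow. Let $N_p(m)$ be the least number of sites among the D-optimal designs with $m$ sensors.

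**Theorem 4.5.** *Fix $T,\sigma>0$.*

*(a) For every $p\in\mathcal P$, $N_p(m)\to\infty$.*

*(b) Let $\omega(m)\to\infty$. For every $p$ in a dense $G_\delta$ subset of $\mathcal P$, each of the following holds for infinitely many $m$:*

- *the D-optimal design is unique up to congruence and has at most $\omega(m)$ sites;*
- *the D-optimal design is unique up to congruence and is the regular $m$-gon.*

*Proof.* (a) If $Y$ has $N$ sites, then $K[Y]$ has rank at most $N$. Hence $2\Psi_K(Y)\le N\log(1+mK(0)/\sigma^2)$.

Truncating $K$ to the frequencies $|k|\le n$ cannot increase $\Psi_K$. By (2.3), the regular $m$-gon therefore has $2\Psi_K\ge\sum_{|k|\le n}\log(1+m\lambda_k/\sigma^2)$ when $m>2n$. Thus $\liminf_mN_p(m)\ge2n+1$ for every $n$.

(b) Let $\mathcal U_J\subset\overline{\mathcal P}$ be the set of priors that, for some $m\ge J$, have a stable optimum with at most $\omega(m)$ sites. Let $\mathcal U'_J$ be the set of priors that, for some $m\ge J$, have the regular $m$-gon as a stable optimum. Both sets are open by Lemma 2.1(a).

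The priors supported exactly on $\{|k|\le n\}$, for some $n\ge J$, are dense in $\overline{\mathcal P}$. Fix one of them, and let $q=2n+2$. Choose $a\ge1$ so large that $3q\le\omega(q(2a+1))$. Proposition 3.1 and Lemma 4.2, with $w=(a,1,a)$, show that this prior is a limit of points of $\mathcal U_J$. Lemma 4.2 with $m=1$, $w=(1)$ and $V=0$ shows that it is a limit of points of $\mathcal U_J'$.

So all these sets are open and dense. The space $\overline{\mathcal P}$ is complete, and $\mathcal P$ is a dense $G_\delta$ in it. Baire's theorem applied to $\mathcal P\cap\bigcap_J(\mathcal U_J\cap\mathcal U'_J)$ completes the proof. ∎

## 5. Analysis of Optimal Designs — Correlated Model Error

By Lemma 2.1(a), the clusters constructed in Theorem 4.3 survive every stationary model error that is small enough in $C^2$. Model error can also be the cause of the clusters.

**Theorem 5.1.** *Take the standard prior. Fix $\sigma>0$ and an admissible $w$ with sum $m$. There is a kernel $R$, with all Fourier coefficients positive and with arbitrarily small $C^2$ norm, such that the following hold for all sufficiently large $T$.*

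*(a) Without model error, every D-optimal design has $m$ distinct sites. Up to congruence, these designs converge to the regular $m$-gon as $T\to\infty$.*

*(b) With model error $R$, the D-optimal design is unique up to congruence and has pattern $w$.*

*Proof.* (a) We use (2.3), with implied constants depending on $m$ and $\sigma$. We have $\alpha_k\asymp e^{-2Tk^2}/(1+k^2)$. Hence $\|H(Y)\|_{HS}\to0$ as $T\to\infty$, uniformly in $Y$. For $|x|\le1/2$ we have $x^2/4\le x-\log(1+x)\le x^2$. Since $\operatorname{tr}H=0$, for large $T$ it follows that
$$\tfrac14\|H\|_{HS}^2\le-\log\det(I+H)\le\|H\|_{HS}^2 .$$

Compare an optimal $Y$ with the regular $m$-gon, whose Fourier coefficients vanish for $0<|k|<m$. Using $2(k^2+l^2)\ge(k-l)^2$, we get
$$\|H(Y)\|_{HS}^2\le4m^2\sum_{|k-l|\ge m}\alpha_k\alpha_l=O(e^{-Tm^2}).$$
For $1\le j<m$, consider the entry with $k=\lceil j/2\rceil$ and $l=-\lfloor j/2\rfloor$. Here $2(k^2+l^2)\le j^2+1$, so
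$$|\widehat Y(j)|^2=O\big(e^{-T(m^2-j^2-1)}\big)\longrightarrow0 .$$
Every limit of optimal designs thus has $\widehat Y(1)=\dots=\widehat Y(m-1)=0$. By Newton's identities it is a regular $m$-gon.

(b) Take $V$ from Proposition 3.1. For the constant kernel $K=1$, the matrix determinant lemma gives
$$\Psi_{1,\epsilon V}(Y)=\tfrac12\log\big(1+\mathbf 1^t(\sigma^2I+\epsilon V[Y])^{-1}\mathbf 1\big)=\tfrac12\log\Big(1+\frac m{\sigma^2}\Big)-\frac{\epsilon E_V(Y)}{2\sigma^2(\sigma^2+m)}+O(\epsilon^2),$$
with the remainder measured in $C^2$. Subtract the constant and divide by $\epsilon$. By Lemma 2.1(a), for small $\epsilon>0$ there is a stable optimum with pattern $w$.

The same lemma lets us replace $\epsilon V$ by a nearby kernel $R$ with positive Fourier coefficients. As $T\to\infty$, the kernel $K$ of the standard prior tends to $1$ in $C^2$. One more application of Lemma 2.1(a) finishes the proof. ∎

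The kernel $R$ depends on $\sigma$. The theorem is therefore consistent with the computation in [4, Section 5], where the model error is fixed and $\sigma\to0$.

## 6. Conclusion

Clusterization can be strictly optimal without a boundary, a preferred location or an atom in the optimal design measure. On the circle, without model error and for $m\ge4$, stationarity forces one solitary sensor and rules out a majority at one site. For odd $m$ these are the only restrictions on palindromic patterns.

We have not decided whether a site can hold exactly $m/2$ sensors when $m\ge4$. This is why Corollary 4.4 leaves two values for even $m$. We also have no classification of the patterns that are not palindromes.

## Appendix A. A General Lemma

The arguments here are standard. The first step of (c) is Finsler's lemma [6].

*Proof of Lemma 2.1.* (a) Choose a small open ball $U$ about $X$ such that $\nabla^2f$ is positive definite on $\overline U$, and $\gamma U\cap U=\emptyset$ for every $\gamma\in\mathcal G$ that does not fix $X$. Outside $\mathcal GU$, the function $f$ exceeds its minimum by a fixed positive amount. A function close to $f$ in $C^2$ therefore has all its minimizers in $\mathcal GU$, and has positive definite Hessian on $U$. So it has exactly one minimizer in $U$. This point is fixed by the elements that preserve $U$, and by no others.

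(b) Every minimizer of $g$ minimizes $f$. Since $g-f$ is minimal at $X$, we also have $\nabla^2g(X)\ge\nabla^2f(X)$.

(c) For some $C_0$, the Hessian of $g+C_0f$ at $X$ is positive definite. Otherwise, unit vectors on which $\nabla^2(g+Cf)(X)$ is nonpositive would accumulate, as $C\to\infty$, at a unit vector of $\ker\nabla^2f(X)$ on which $\nabla^2g(X)$ is nonpositive.

Hence there is an open ball $U$ about $X$ such that $g+Cf>g(X)$ on $U\setminus\{X\}$ for all $C\ge C_0$. On the compact set $\{g\le g(X)\}\setminus\mathcal GU$, the function $f$ has a positive lower bound. So for large $C$ we have $g+Cf>g(X)$ outside $\mathcal GU$ as well. ∎

## Appendix B. Lemmas for the Construction

We write $\operatorname{sinc}s=\frac12\int_{-1}^1e^{its}\,dt=(\sin s)/s$.

### B.1. Proof of Lemma 3.2.

(a) Regard trigonometric polynomials as Laurent polynomials in $z_r=e^{i\theta_r}$, and write $\theta'=(\theta_2,\dots,\theta_d)$. Then
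$$z_1\ell=a_1z_1^2+b(\theta')z_1+a_1,\qquad b(\theta')=c+2\sum_{r\ge2}a_r\cos\theta_r .$$
The open set $U=\{\theta':|b(\theta')|<2a_1\}$ is nonempty. Indeed, it contains the point whose coordinates all equal $\arccos\big(-c/(2\sum_{r=1}^da_r)\big)$. For $d=1$ the set $U$ is a single point. For each $\theta'\in U$, two distinct values of $z_1$ give points of $Z$.

Multiply $P$ by a power of $z_1$ to make it a polynomial in $z_1$, and divide by $z_1\ell$. The leading coefficient $a_1$ is constant, so the division stays within Laurent polynomials. The remainder $r_0(\theta')+r_1(\theta')z_1$ vanishes on $Z$. Hence $r_0$ and $r_1$ vanish on $U$, and so vanish identically.

If $P$ has integer coefficients, the quotient has rational coefficients. One coefficient of $\ell$ equals $1$, so $\ell$ is primitive. By Gauss's lemma the quotient has integer coefficients.

(b) If the sum vanishes on $Z$, it equals $\ell Q$. Its exponents in each variable lie in $[-1,1]$, and those of $\ell$ attain both endpoints. So $Q$ is constant. The converse is clear, and the statement about the span follows by duality. ∎

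### B.2. Proof of Lemma 3.3.

Suppose the lemma is false. Then there are $\eta_\nu\to0$, $L_\nu\to\infty$ and designs $Y^\nu$ with $E_{F_{\eta_\nu},L_\nu}(Y^\nu)\le3/2$ that are not of the stated form.

*Step 1: grouping the sensors.* Represent elements of $\mathbb T$ in $(-\pi,\pi]$. After passing to a diagonal subsequence,
$$L_\nu\,(y^\nu_j-y^\nu_l-n\cdot\xi)$$
has a limit in $[-\infty,\infty]$ for all $j,l$ and all $n\in\mathbb Z^d$. Call $j$ and $l$ equivalent if the limit is finite for some $n$. This is an equivalence relation. The vector $n$ is unique, because $n\cdot\xi\ne0$ in $\mathbb T$ for $n\ne0$.

In each class $J$ choose an index $j_0$. For $j\in J$ there are $k_j\in\mathbb Z^d$ and $\tau_j\in\mathbb R$ with
$$y_j^\nu=y^\nu_{j_0}+k_j\cdot\xi+\frac{\tau_j+o(1)}{L_\nu}.\tag{B.1}$$
Put $P_J(\theta,t)=\sum_{j\in J}e^{i(k_j\cdot\theta+t\tau_j)}$.

*Step 2: the limiting energy.* For every continuous $G$ on $\mathbb T^d$,
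$$E_{G,L_\nu}(Y^\nu)\longrightarrow\sum_J\frac12\int_{-1}^1\!\int G\,|P_J|^2\,d\theta\,dt .\tag{B.2}$$
Both sides are bounded by $m^2\|G\|_\infty$, so it suffices to check $G=e^{in\cdot\theta}$. The left side is then $\sum_{j,l}D_{L_\nu}(y_j^\nu-y_l^\nu+n\cdot\xi)$, where $D_L(y)=(2L+1)^{-1}\sum_{|k|\le L}e^{iky}$.

As $L\to\infty$, we have $D_L(y)\to\operatorname{sinc}s$ if $Ly\to s$, and $D_L(y)\to0$ if $L|y|\to\infty$. So a pair $(j,l)$ contributes $\operatorname{sinc}(\tau_j-\tau_l)$ if both indices lie in one class and $n=k_l-k_j$. Otherwise it contributes zero. This agrees with the right side of (B.2).

Now take $G=F_\eta$, which is at most $F_{\eta_\nu}$ for large $\nu$. Letting $\eta\downarrow0$, monotone convergence gives
$$\sum_J\frac12\int_{-1}^1\!\int\frac{|P_J|^2}{\ell^2}\,d\theta\,dt\le\frac32 .\tag{B.3}$$

*Step 3: integrality.* Near any point of $Z$, the function $\ell$ is a local coordinate, so $\ell^{-2}$ is not integrable there. By (B.3) and continuity, each $P_J$ vanishes on $Z\times[-1,1]$.

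The functions $t\mapsto e^{it\tau}$, for distinct $\tau$, are linearly independent. Hence, for any class $J$ and any value $\tau$ occurring in it, the polynomial
$$P(\theta)=\sum_{j\in J,\ \tau_j=\tau}e^{ik_j\cdot\theta}$$
vanishes on $Z$. By Lemma 3.2, $P=\ell Q$, where $Q$ has integer coefficients.

The number of summands in $P$ is $P(0)=mQ(0)$, and it lies between $1$ and $m$. Therefore $Q(0)=1$, there is only one class, and all the $\tau_j$ are equal. Now (B.3) reads $\int|Q|^2\,d\theta\le3/2$. By Parseval's identity, $Q$ is a single monomial with coefficient $1$.

So the list $(k_j)$ is a translate of a permutation of $(n_j)$. By (B.1), $Y^\nu$ is congruent to $X+h^\nu/L_\nu$ with $h^\nu\to0$. A further rotation makes $\sum_jh^\nu_j=0$. Then $h^\nu\in\mathcal B$ for large $\nu$, a contradiction. ∎

### B.3. Proof of Lemma 3.4.

For a positive measure $\mu$, put $\gamma_n=\int\ell(\theta)\cos(n\cdot\theta)\,d\mu$. Expanding the square of $P_h=\ell+(P_h-\ell)$ gives
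$$\mathcal E_\mu(h)=\int\ell^2d\mu+2\sum_j\gamma_{n_j}(\operatorname{sinc}h_j-1)+\frac12\int_{-1}^1\!\int|P_h-\ell|^2d\mu\,dt .$$
Consequently
$$\nabla\mathcal E_\mu(0)=0,\qquad \nabla^2\mathcal E_\mu(0)[h]\ge-\frac23\sum_j\gamma_{n_j}h_j^2 .\tag{B.4}$$

*Step 1: penalizing the splitting of a cluster.* Some $w_n$ equals $1$, and $w_n=w_{-n}$. So there is a real vector $(g_n)_{n\in\mathcal N}$ with $g_n=g_{-n}$, with $\sum_nw_ng_n=0$, and with
$$g_n=-2-\int F_\eta|\ell|\,d\theta\qquad\text{whenever }w_n\ge2 .$$
By Lemma 3.2(b), $g$ is a finite combination of vectors $(e^{in\cdot\theta^s})_n$ with $\theta^s\in Z$. Average over $\pm n$ and take real parts. After dropping zero terms,
$$g_n=\sum_s\beta_s\cos(n\cdot\theta^s),\qquad\beta_s\in\mathbb R\setminus\{0\}.$$

The function $\ell$ changes sign at $\theta^s$. Choose a nearby point $\tilde\theta^s$ at which $\ell$ has the sign of $\beta_s$, and define the positive measure
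$$\mu=F_\eta\,d\theta+\sum_s\frac{\beta_s}{\ell(\tilde\theta^s)}\,\delta_{\tilde\theta^s}.$$
As $\tilde\theta^s\to\theta^s$, the contribution of the atoms to $\gamma_n$ tends to $g_n$, and their contribution to $\int\ell^2d\mu$ tends to zero. Also $\int\ell^2F_\eta\,d\theta\le1$. We may therefore arrange that
$$\mathcal E_\mu(0)<\tfrac32,\qquad\gamma_n\le-1\quad\text{whenever }w_n\ge2 .\tag{B.5}$$

*Step 2: penalizing the other displacements.* Choose finitely many points of $Z$ whose vectors span the space in Lemma 3.2(b). Let $\mu_0$ be the sum of unit masses at these points. Then $\mathcal E_{\mu_0}\ge0$ and $\mathcal E_{\mu_0}(0)=0$.

Suppose that $h\in\mathcal B$ and $\mathcal E_{\mu_0}(h)=0$. For each $t\in[-1,1]$ there is then a scalar $\zeta(t)$ with
$$\sum_{j:\,n_j=n}e^{ith_j}=\zeta(t)\,w_n\qquad(n\in\mathcal N).$$
An $n$ with $w_n=1$ shows that $|\zeta(t)|=1$. Equality in the triangle inequality then gives $e^{ith_j}=\zeta(t)$ for all $j$ and $t$. So the $h_j$ are equal, and $h=0$.

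Next,
$$\nabla^2\mathcal E_{\mu_0}(0)[h]=\frac23\int\Big|\sum_jh_je^{in_j\cdot\theta}\Big|^2d\mu_0 .$$
If this vanishes, the sums $\sum_{j:\,n_j=n}h_j$ are proportional to $w_n$. Their total is zero, so each of them is zero. In particular, $h_j=0$ whenever $w_{n_j}=1$. By (B.4) and (B.5), $\nabla^2\mathcal E_\mu(0)$ is positive definite on such vectors $h$.

By Lemma 2.1(c), $0$ is a stable minimizer of $\mathcal E_{\mu+C\mu_0}$ for large $C$. The value at $0$ is still below $3/2$.

*Step 3: smoothing.* Replace each atom of $\mu+C\mu_0$ by a narrow continuous nonnegative bump of the same mass. This gives a continuous density $F\ge F_\eta$, with $\mathcal E_F$ as close as we wish to $\mathcal E_{\mu+C\mu_0}$ in $C^2(\mathcal B)$. Lemma 2.1(a) completes the proof. ∎

### B.4. Proof of Lemma 4.2.

Let $M=qm$, and let $X$ now denote the stable minimizer of $E_V$. Form $\tilde X\in\mathbb T^M$ by replacing each sensor of $X$ with its $q$ preimages under $x\mapsto qx$, and rotate it so that its coordinates sum to zero. For $Y\in\mathbb T^M$, define
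$$G(Y)=E_V(qY),\qquad f(Y)=\sum_{0<k<M,\ q\nmid k}|\widehat Y(k)|^2 .$$

*Step 1: $\tilde X$ is a stable minimizer of $G+Cf$ for large $C$.* For $q=1$ there is nothing to prove. Otherwise we check the hypotheses of Lemma 2.1(c).

By Newton's identities, $f(Y)=0$ if and only if $\prod_j(z-e^{iy_j})$ is a polynomial in $z^q$. This says that $Y$ is $q$-periodic. Such a $Y$ is the preimage of a design $Y_0$ with $m$ sensors, and $G(Y)=q^2E_V(Y_0)$. So the minimizers of $G$ on $\{f=0\}$ are the designs congruent to $\tilde X$. Each partial derivative of $G$ at $\tilde X$ is $q^2$ times a partial derivative of $E_V$ at $X$, and hence vanishes.

For a displacement $h$, let $\bar h_j$ be the mean of $h$ over the sensors at the same site as $j$. Expanding $\nabla^2E_V(X)[h]=\sum_{j,l}V''(x_j-x_l)(h_j-h_l)^2$ gives
$$\nabla^2E_V(X)[h]=\nabla^2E_V(X)[\bar h]+2\sum_j(h_j-\bar h_j)^2\sum_lV''(x_j-x_l).\tag{B.6}$$
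Since $X$ is stable, the first term is positive for nonconstant $\bar h$. For the same reason, the inner sum is positive for every $j$ that is not solitary.

Now let $h\ne0$ have sum zero and lie in $\ker\nabla^2f(\tilde X)$. Then $\sum_jh_je^{ik\tilde x_j}=0$ for $0<k<M$ with $q\nmid k$. Consider the difference between the measure $\sum_jh_j\delta_{\tilde x_j}$ and its rotation by $2\pi/q$. It is supported on at most $M$ points, and it annihilates $e^{ikx}$ for $0\le k<M$. By the Vandermonde determinant, it is zero.

Thus $\bar h$ is the lift of a displacement of the sites of $X$. Apply (B.6) to $V(q\,\cdot)$ and $\tilde X$. The first term is $q^4$ times the corresponding term for $X$, and each inner sum is $q^3$ times the corresponding sum for $X$. Either $\bar h$ is nonconstant or $h\ne\bar h$, so $\nabla^2G(\tilde X)[h]>0$.

*Step 2: the first variation of the criterion.* Let $\lambda_l$, $|l|\le n$, be the Fourier coefficients of $K_0$, and put $\alpha_l=\lambda_l/(\sigma^2+M\lambda_l)$. Define
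$$u_k=(e^{iky_j})_j,\qquad U=(u_l)_{|l|\le n},\qquad \Gamma=\big(\sigma^2\operatorname{diag}(\lambda_l^{-1})+U^*U\big)^{-1},\qquad g_k=\langle\Gamma U^*u_k,U^*u_k\rangle .$$
The Woodbury identity gives $(\sigma^2I+K_0[Y])^{-1}=\sigma^{-2}(I-U\Gamma U^*)$. For a polynomial kernel $W=\sum_kc_ke^{ikx}$, we therefore have
$$\Psi_{K_0+\epsilon W}=\Psi_{K_0}+\frac{\epsilon}{2\sigma^2}\big(MW(0)-g^\epsilon\big),\tag{B.7}$$
where $g^\epsilon$ is invariant under congruence, and $g^\epsilon\to g:=\sum_kc_kg_k$ in $C^2$ as $\epsilon\to0$.

The entries of $U^*u_k$ are $\widehat Y(k-l)$, and the diagonal entries of $\Gamma^{-1}$ are $1/\alpha_l$. By the Cauchy–Schwarz inequality,
$$g_k(Y)\ge\alpha_l\,|\widehat Y(k-l)|^2\qquad(|l|\le n).\tag{B.8}$$
If $Y$ is $q$-periodic, then $\widehat Y$ vanishes off $q\mathbb Z$, and $\Gamma$ is diagonal because $q>2n$. In that case $g_k=\alpha_0|\widehat Y(k)|^2$ for $q\mid k$. If also $q=2n+2$, then $g_k=0$ for $k\equiv n+1\pmod q$.

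*Step 3: the choice of $W$.* For $q=1$, take $W=V$. For $q=2n+2$, take
$$W(x)=V(qx)+2C'\sum_{s=0}^{m-1}\cos\big((sq+n+1)x\big).$$
As $s$ ranges over $0,\dots,m-1$ and $l$ over $-n,\dots,n$, the numbers $sq+n+1-l$ are exactly the frequencies appearing in $f$. By (B.8), for $C'$ large enough,
$$g\ge\alpha_0\,(G+Cf),$$
with equality on $q$-periodic designs. The same holds when $q=1$.

By Step 1 and Lemma 2.1(b), $\tilde X$ is a stable minimizer of $g$. By Lemma 2.1(a), for small $\epsilon$ the function $g^\epsilon$ has a stable minimizer $X^\epsilon$ that is $q$-periodic and has the pattern of $\tilde X$.

Finally, every $q$-periodic design maximizes $\Psi_{K_0}$, since it has $H=0$ in (2.3). By (B.7) and Lemma 2.1(b), $X^\epsilon$ is a stable optimum for $K_0+\epsilon W$. ∎
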